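\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern, amsmath, amssymb, amsthm, hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Hs{\mathcal{H}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Approximation Theorem for Andrews Plots with Optimal Spatial-Spectral Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrews plots display a dataset as a family of curves without distorting its distances. Rimerman and Strawn showed that the plots with optimal spatial-spectral smoothing are limits of plots computed from finite tridiagonal matrices. We give a short proof of this theorem. One inequality, obtained from a telescoping sum and Bessel's inequality, determines the optimal value, identifies the minimizers, and forces the truncations to converge. The only result of operator theory that we use is the spectral theorem for compact operators. The proof covers repeated and vanishing singular values, and it yields convergence in the Sobolev norm at a factorial rate.
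\end{abstract}

\section{Introduction}

A picture of high-dimensional data can retain every pairwise distance if it draws each data point as a curve. Andrews \cite{andrews} proposed the curves
\[
f_x(t)=(u_1^Tx)+(u_2^Tx)\sqrt2\cos(2\pi t)+(u_3^Tx)\sqrt2\sin(2\pi t)+\cdots,
\]
where $u_1,\ldots,u_d$ are the principal directions of the data. Any other isometry from $\R^d$ to $L^2([0,1])$ is equally faithful, so one may ask which isometry gives the most legible picture.

The work \cite{strawn} treats this question for plane curves by minimizing their mean quadratic variation. In \cite{rs}, Rimerman and Strawn treat scalar curves and add a penalty on the variation of the Fourier coefficients. Their Theorem 1 solves a general quadratic program over isometries. Their main result, Theorem 2, states that the solutions of the spatial-spectral program are limits of isometries built from eigenvectors of truncated tridiagonal matrices, and that the objective values converge to the optimum.

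The proof in \cite{rs} begins with Schur's majorization inequality and splits the relevant operator into even and odd parts. It imports a self-adjointness criterion and a theorem on spectra of truncated Jacobi matrices \cite{jn,pv}, and follows the eigenvalues through several interlacing relations. It then sums estimates on the differences between eigenvectors of consecutive truncations.

A shorter proof can be assembled from classical results in four steps. Ky Fan's principle \cite{fan}, in its weighted form \cite{gok} and with its equality cases, identifies the minimizers. The eigenvalue equation is Mathieu's equation, whose periodic spectrum is discrete and, by a theorem of Ince \cite{ince}, simple. The min-max principle gives convergence of the truncated eigenvalues. Finally, Rayleigh--Ritz theory \cite{bo} converts this into convergence of the eigenvectors. Error estimates specific to Mathieu's equation appear in \cite{volkmer}.

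\subsection{Our Contributions}

We replace the first, third, and fourth of these steps by Lemma \ref{lemKey}, a weighted Ky Fan inequality with an explicit remainder whose proof takes a few lines. When the weights are the squared singular values of the data, the vanishing of the remainder describes the minimizers. When the weights are $d,d-1,\ldots,1$, the remainder dominates the squared errors of all $d$ truncated eigenvectors at once. We therefore never need to locate an eigenvalue of a truncation. The proof uses no majorization, interlacing, min-max principle, parity splitting, extraction of subsequences, or theory of unbounded operators.

Several of the underlying ideas are due to others. The closest precedent is the work of Ding, Hong, and Schilling \cite{dhs}. They show in finite dimensions that the excess in the weighted Ky Fan inequality controls the individual eigenvectors, by optimizing over slices of Birkhoff polytopes and permutohedra. We obtain such control, in any dimension, by writing down dual variables for the associated assignment problem. Assignment duality was applied to quadratic programs with orthogonality constraints in \cite{aw}. The determinant argument for simplicity in Lemma \ref{lemBasis} is essentially Ince's, and we include it in full. Our contribution is the explicit remainder and the reduction of both theorems of \cite{rs} to it.

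\subsection{Organization}

Section 2 proves the inequality and deduces Theorem \ref{thm1}. Section 3 proves the approximation result, Theorem \ref{thm2}, and then derives a rate. These two theorems contain the theorems with the same numbers in \cite{rs}. The examples in Section 4 show that the conventions made explicit in Theorem \ref{thm2} are necessary, and Section 5 concludes.

\subsection{Notation}

The data $x_1,\ldots,x_n\in\R^d$ are the columns of a matrix $X$ with rank $r$ and singular values $\sigma_1\geq\cdots\geq\sigma_d\geq0$. A {\bf principal basis} is an orthonormal basis $\{u_i\}_{i=1}^d$ of $\R^d$ with $XX^Tu_i=\sigma_i^2u_i$. Its first $r$ members have the same span as the data. An {\bf isometry} is a linear map from $\R^d$ to a real or complex Hilbert space that preserves inner products.

For a quadratic form $Q(f)$, we write $Q(f,g)$ for the associated symmetric or Hermitian form. If an isometry $\Phi$ maps the data into the domain of $Q$, then for any principal basis
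\begin{equation}\label{eqData}
\sum_{l=1}^nQ(\Phi x_l)=\sum_{i,j=1}^r(u_i^TXX^Tu_j)\,Q(\Phi u_i,\Phi u_j)=\sum_{i=1}^r\sigma_i^2\,Q(\Phi u_i).
\end{equation}

We let $L^2$ denote the real space $L^2([0,1])$, with norm $\|\cdot\|$, and we write $\hat f[k]$, $k\in\Z$, for the Fourier coefficients of $f$. The periodic Sobolev space is
\[
\Hs=\Big\{f\in L^2:\sum_{k\in\Z}k^2|\hat f[k]|^2<\infty\Big\},
\]
on which $\|f'\|^2=4\pi^2\sum_kk^2|\hat f[k]|^2$. Periodicity is implicit in \cite{rs}, where this identity is used throughout. Finally, $V_N$ is the space of real trigonometric polynomials of degree at most $N$, and $P_Nf\in V_N$ is the $N$th Fourier partial sum of $f$.

\section{Optimal Isometries from $\R^d$ to a Hilbert Space}

In this section, $\{\phi_j\}$ is a finite or countable orthonormal basis of a real or complex Hilbert space of dimension greater than $d$, and
\begin{equation}\label{eqDiag}
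Q(f)=\sum_j\lambda_j|\langle f,\phi_j\rangle|^2,\qquad 0\leq\lambda_1\leq\lambda_2\leq\cdots.
\end{equation}
The eigenspace of $\lambda$ is the closed span of the $\phi_j$ with $\lambda_j=\lambda$. We begin with the inequality on which the paper rests.

\begin{lemma}\label{lemKey}
Let $m\leq d$ and $s_1\geq\cdots\geq s_m>0$. Set $s_j=0$ for $j>m$, and define
\[
t_k=\frac{s_k+s_{k+1}}2,\qquad c_{ij}=\sum_{\min(i,j)\leq k<\max(i,j)}|s_i-t_k|\,(\lambda_{k+1}-\lambda_k)\geq0.
\]
If $f_1,\ldots,f_m$ are orthonormal and each $Q(f_i)$ is finite, then
\[
\sum_{i=1}^ms_i\big(Q(f_i)-\lambda_i\big)\geq\sum_{i=1}^m\sum_jc_{ij}\,|\langle f_i,\phi_j\rangle|^2.
\]
In particular, $(\phi_1,\ldots,\phi_m)$ minimizes $\sum_is_iQ(f_i)$ over orthonormal $m$-tuples.
\end{lemma}

\begin{proof}
Set $b_j=\sum_{k\geq j}t_k(\lambda_{k+1}-\lambda_k)\geq0$, which vanishes for $j>m$. Since $t_k\geq s_i$ for $k<i$ and $t_k\leq s_i$ for $k\geq i$, the sum defining $c_{ij}$ telescopes to
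\[
c_{ij}=s_i(\lambda_j-\lambda_i)+b_j-b_i.
\]
Multiply by $p_{ij}=|\langle f_i,\phi_j\rangle|^2$ and sum, using $\sum_jp_{ij}=1$:
\[
\sum_{i=1}^m\sum_jc_{ij}p_{ij}=\sum_{i=1}^ms_i\big(Q(f_i)-\lambda_i\big)-\sum_{j=1}^mb_j\Big(1-\sum_{i=1}^mp_{ij}\Big).
\]
The last sum is non-negative by Bessel's inequality.
\end{proof}

The minimizers can now be read off from the zeros of $c_{ij}$.

\begin{theorem}\label{thm1}
Let $\{u_i\}_{i=1}^d$ be a principal basis. Every isometry $\Phi$ satisfies
\[
\sum_{l=1}^nQ(\Phi x_l)\geq\sum_{i=1}^d\lambda_i\sigma_i^2,
\]
with equality if $\Phi u_i$ lies in the eigenspace of $\lambda_i$ for all $i\leq r$. Conversely, suppose that equality holds.
\begin{enumerate}
\item[(a)] If the $\sigma_i$ are distinct and non-zero, then $\Phi u_i$ lies in the eigenspace of $\lambda_i$ for all $i\leq d$.
\item[(b)] If the $\lambda_j$ are distinct, then there is a principal basis $\{u_i'\}_{i=1}^d$ with $\Phi u_i'=\phi_i$ for all $i\leq r$.
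\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the left side is finite. Apply (\ref{eqData}) and Lemma \ref{lemKey} with $m=r$, $s_i=\sigma_i^2$, and $f_i=\Phi u_i$. This gives the bound and the sufficient condition for equality. It also shows that equality forces $\langle\Phi u_i,\phi_j\rangle=0$ whenever $i\leq r$ and $c_{ij}>0$.

In case (a), no $t_k$ equals any of $s_1,\ldots,s_d$. Hence $c_{ij}>0$ whenever $\lambda_j\neq\lambda_i$, which is the claim.

In case (b), $c_{ij}>0$ whenever $s_j\neq s_i$, because then $t_{j-1}<s_i$ if $j>i$ and $t_j>s_i$ if $j<i$. So for each $s>0$, $\Phi$ maps $\operatorname{span}\{u_i:s_i=s\}$ into $\operatorname{span}\{\phi_i:s_i=s\}$, and onto it since the dimensions agree. Take $u_i'=\Phi^{-1}\phi_i$ for $i\leq r$ and $u_i'=u_i$ for $i>r$.
\end{proof}

\paragraph{Discussion} If $A$ is self-adjoint and positive semi-definite with purely discrete spectrum, then $\langle Af,f\rangle$ has the form (\ref{eqDiag}) in an eigenbasis of $A$. Thus the bound, its attainment, and part (a) give Theorem 1 of \cite{rs}. Corollary 1 of \cite{rs}, on the optimality of the classical Andrews plots, is the case $Q(f)=\|f'\|^2$ with the real trigonometric basis and $\lambda_j=4\pi^2\lfloor j/2\rfloor^2$.

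\section{Approximating the Optimal Spatial-Spectral Plots}

Fix $\alpha>0$. From now on, $Q$ is the spatial-spectral quadratic variation
\[
Q(f)=\frac{\alpha}{4\pi^2}\|f'\|^2+\sum_{k\in\Z}\big|\hat f[k+1]-\hat f[k]\big|^2,\qquad f\in\Hs.
\]
The program of \cite{rs} is
\begin{equation}\label{eqProgram}
\min_\Phi J(\Phi),\qquad J(\Phi)=\frac1n\sum_{l=1}^nQ(\Phi x_l),
\end{equation}
over the isometries $\Phi:\R^d\to L^2$ with range in $\Hs$. Expanding the differences gives $Q(f,g)=\sum_k(B_\alpha\hat f)[k]\,\overline{\hat g[k]}$, where
\[
(B_\alpha v)[k]=(\alpha k^2+2)v[k]-v[k-1]-v[k+1].
\]
We first check that Theorem \ref{thm1}(b) applies.

\begin{lemma}\label{lemBasis}
There are an orthonormal basis $\{\phi_j\}_{j\geq1}\subset\Hs$ of $L^2$ and numbers $0\leq\lambda_1<\lambda_2<\cdots$ such that $Q(\phi_j,g)=\lambda_j\langle\phi_j,g\rangle$ for all $g\in\Hs$, and (\ref{eqDiag}) holds on $\Hs$.
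\end{lemma}

\begin{proof}
The norm $\|f\|_\Hs^2=Q(f)+\|f\|^2$ satisfies
\begin{equation}\label{eqNorm}
\sum_k(1+\alpha k^2)|\hat f[k]|^2\leq\|f\|_\Hs^2\leq\sum_k(5+\alpha k^2)|\hat f[k]|^2.
\end{equation}
Hence $\Hs$ is a Hilbert space in which $P_Nf\to f$. Also $\|f-P_Nf\|^2\leq\|f\|_\Hs^2/(\alpha N^2)$, so the inclusion $S:\Hs\to L^2$ is compact. By the spectral theorem, the compact, positive, injective operator $S^*S$ has eigenvectors $\phi_j$ forming an orthogonal basis of $\Hs$, with eigenvalues $\mu_1\geq\mu_2\geq\cdots>0$.

The eigenvalue equation $\langle\phi_j,g\rangle=\mu_j\langle\phi_j,g\rangle_\Hs$ says that $Q(\phi_j,g)=\lambda_j\langle\phi_j,g\rangle$ with $\lambda_j=\mu_j^{-1}-1$. It also shows that the $\phi_j$ are orthogonal in $L^2$. Once normalized, they form an orthonormal basis of $L^2$ because $\Hs$ is dense there, and $\lambda_j=Q(\phi_j)\geq0$. The expansion of any $f\in\Hs$ in this basis converges in $\Hs$, which gives (\ref{eqDiag}).

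Suppose that $\lambda_i=\lambda_j=\lambda$ with $i\neq j$. Testing against sines and cosines shows that the orthonormal sequences $v=\hat\phi_i$ and $w=\hat\phi_j$ both solve
\begin{equation}\label{eqRec}
v[k-1]+v[k+1]=(\alpha k^2+2-\lambda)\,v[k],\qquad k\in\Z.
\end{equation}
By this recurrence, the determinant $v[k]w[k+1]-v[k+1]w[k]$ does not depend on $k$. It tends to zero as $k\to\infty$, so it vanishes. Some non-trivial linear combination of $v$ and $w$ is therefore zero at $k=0$ and $k=1$, and hence everywhere by (\ref{eqRec}). This contradicts orthonormality.
\end{proof}

For $N\geq d$, let $B_\alpha^{(N)}$ be the matrix of $B_\alpha$ with all rows and columns of index $|k|>N$ set to zero. It preserves the symmetry $v[-k]=\overline{v[k]}$, so it acts on $V_N$ as the symmetric operator representing $Q|_{V_N}$. This form is positive definite, since $Q(f)=0$ forces $\hat f$ to be constant and hence zero. Its $2N+1$ eigenvalues are thus exactly the non-zero eigenvalues of $B_\alpha^{(N)}$. Let $\phi_1^N,\ldots,\phi_{2N+1}^N$ be any orthonormal eigenbasis of $V_N$, ordered by non-decreasing eigenvalue. Given a principal basis, set
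\[
\Phi_N(x)=\sum_{i=1}^d(u_i^Tx)\,\phi_i^N.
\]

We can now state the main result. Its proof uses one more lemma, which is proved directly afterward. Limits of isometries are taken in the operator norm from $\R^d$ to $\Hs$, so the plotted curves converge both in $L^2$ and uniformly.

\begin{theorem}\label{thm2}
Let $\alpha>0$ and let $X$ be any data matrix.
\begin{enumerate}
\item[(a)] For every principal basis, $J(\Phi_N)$ converges to the optimal value of (\ref{eqProgram}), which is $\frac1n\sum_{i=1}^d\lambda_i\sigma_i^2$. For suitable signs of the $\phi_i^N$, the isometries $\Phi_N$ converge to a solution.
\item[(b)] If $X$ has rank $d$, then every solution is such a limit for some principal basis. If the singular values are also distinct, then the principal basis may be prescribed in advance.
\item[(c)] For $X$ of any rank, the solutions are exactly the isometries with range in $\Hs$ that agree with such a limit on the span of the data.
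\end{enumerate}
\end{theorem}

\begin{proof}
For a principal basis $u=\{u_i\}$, let $\Phi_u(x)=\sum_{i=1}^d(u_i^Tx)\phi_i$. By Lemma \ref{lemBasis} and Theorem \ref{thm1}, the optimal value is as stated, and the solutions are exactly the feasible isometries that agree with some $\Phi_u$ on the span of the data. Lemma \ref{lemConv} gives signs for which $\Phi_N\to\Phi_u$. Since $Q$ is continuous on $\Hs$, we get $J(\Phi_N)\to J(\Phi_u)$, and by (\ref{eqData}) the value $J(\Phi_N)$ does not depend on the signs. This proves (a), (c), and the first claim of (b). When the singular values are distinct, two principal bases differ only by signs, and these can be absorbed into the $\phi_i^N$.
\end{proof}

The remaining lemma follows from two applications of Lemma \ref{lemKey}, one in $V_N$ and one in $L^2$.

\begin{lemma}\label{lemConv}
Choose signs so that $\langle\phi_i^N,\phi_i\rangle\geq0$. Then $\phi_i^N\to\phi_i$ in $\Hs$ for all $i\leq d$.
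\end{lemma}

\begin{proof}
Take $m=d$ and $s_i=d+1-i$ for $i\leq d$, and set
\[
\varepsilon_N=\sum_{i=1}^ds_i\big(Q(\phi_i^N)-\lambda_i\big).
\]
For large $N$, the Gram--Schmidt process in $L^2$ turns $P_N\phi_1,\ldots,P_N\phi_d$ into orthonormal functions $g_1^N,\ldots,g_d^N\in V_N$. Since $P_N\phi_i\to\phi_i$ in $\Hs$, we also have $g_i^N\to\phi_i$ in $\Hs$. Lemma \ref{lemKey}, applied in $V_N$ with the basis $\{\phi_j^N\}$, gives $\sum_is_iQ(\phi_i^N)\leq\sum_is_iQ(g_i^N)$. Therefore
\begin{equation}\label{eqUpper}
\varepsilon_N\leq\sum_{i=1}^ds_i\big(Q(g_i^N)-\lambda_i\big)\longrightarrow0.
\end{equation}

Now apply Lemma \ref{lemKey} in $L^2$ with the basis $\{\phi_j\}$. The weights $s_1,\ldots,s_d$ are positive integers, and each $t_k$ is zero or half an odd integer. So for $i\leq d$ and $j\neq i$,
\[
c_{ij}\geq\tfrac12|\lambda_i-\lambda_j|\geq\tfrac12\gamma,\qquad\text{where }\gamma=\min_{k\leq d}(\lambda_{k+1}-\lambda_k)>0.
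\]
Writing $a_i=\langle\phi_i^N,\phi_i\rangle\in[0,1]$, we obtain
\begin{equation}\label{eqLower}
\varepsilon_N\geq\frac\gamma2\sum_{i=1}^d(1-a_i^2)\geq\frac\gamma2\sum_{i=1}^d(1-a_i)=\frac\gamma4\sum_{i=1}^d\|\phi_i^N-\phi_i\|^2.
\end{equation}
Together, (\ref{eqUpper}) and (\ref{eqLower}) prove convergence in $L^2$.

For convergence in $\Hs$, note that $Q(\phi_i,f)=\lambda_i\langle\phi_i,f\rangle$ gives
\begin{equation}\label{eqEnergy}
Q(f-\phi_i)=Q(f)-\lambda_i+\lambda_i\|f-\phi_i\|^2\qquad(f\in\Hs,\ \|f\|=1).
\end{equation}
Put $f=\phi_i^N$, multiply by $s_i\in[1,d]$, sum over $i$, and use (\ref{eqLower}). The result is
\begin{equation}\label{eqSobolev}
\sum_{i=1}^dQ(\phi_i^N-\phi_i)\leq\Big(1+\frac{4d\lambda_d}{\gamma}\Big)\varepsilon_N,
\end{equation}
and the right side tends to zero.
\end{proof}

This completes the proof of Theorem \ref{thm2}. Although the theorem does not call for a rate, the same inequalities supply one (compare \cite{volkmer}).

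\begin{corollary}
Let $\rho_N=1/(\alpha^NN!\,(N+1)!)$. With the signs of Lemma \ref{lemConv} and with $\alpha$ and $X$ fixed, $\|\phi_i^N-\phi_i\|_\Hs=O(\rho_N)$ for $i\leq d$, and $J(\Phi_N)-\min J=O(\rho_N^2)$.
\end{corollary}

\begin{proof}
Let $M_k=\sup_{|l|\geq k}|\hat\phi_i[l]|$. For $k\geq1$ with $\alpha k^2>\lambda_i$, (\ref{eqRec}) gives
\[
(\alpha k^2+2-\lambda_i)M_k\leq M_{k-1}+M_k,\qquad\text{so}\qquad M_k\leq\frac{M_{k-1}}{\alpha k^2-\lambda_i}.
\]
The product of $1-\lambda_i/(\alpha k^2)$ over these $k$ is positive, so $M_k=O(\alpha^{-k}(k!)^{-2})$. By (\ref{eqNorm}), $\|\phi_i-P_N\phi_i\|_\Hs=O(\rho_N)$. The Gram--Schmidt map is smooth near $(\phi_1,\ldots,\phi_d)$ in $\Hs^d$, so $\|g_i^N-\phi_i\|_\Hs=O(\rho_N)$ as well.

By (\ref{eqEnergy}), $Q(f)-\lambda_i\leq\|f-\phi_i\|_\Hs^2$ whenever $\|f\|=1$. Taking $f=g_i^N$ in (\ref{eqUpper}) gives $\varepsilon_N=O(\rho_N^2)$, and the first claim follows from (\ref{eqLower}) and (\ref{eqSobolev}). Taking $f=\phi_i^N$ and using (\ref{eqData}) gives the second.
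\end{proof}

\section{Examples}

Theorem 2 of \cite{rs} leaves the boundary condition and the treatment of non-generic data implicit. The following examples show that the formulation above gives up nothing on either point.

\subsection{Degenerate datasets}

If $r<d$, the isometry sending $u_i$ to $\phi_i$ for $i<d$ and $u_d$ to $\phi_{d+1}$ is a solution. By Lemma \ref{lemConv}, every limit of the $\Phi_N$ has range $\operatorname{span}\{\phi_1,\ldots,\phi_d\}$, so this solution is not such a limit. The restriction to the span of the data in part (c) is therefore necessary for every rank-deficient dataset.

If $\sigma_i=\sigma_{i+1}$, rotating $u_i$ and $u_{i+1}$ in their plane produces infinitely many solutions, while a fixed principal basis produces only $2^d$ limits. In this case the basis in part (b) must be allowed to depend on the solution.

\subsection{Non-periodic curves}

Let $X$ be the $2\times2$ identity matrix and let $\alpha=12$. Theorem \ref{thm1}, applied to the derivative term alone, shows that $Q(f_1)+Q(f_2)\geq12$ for every orthonormal pair in $\Hs$. For the non-periodic orthonormal pair $1,\sqrt2\cos(\pi t)$, the same expression is at most $\alpha/4+8=11$. Since every $\Phi_N$ has periodic values, the theorem would be false over the non-periodic Sobolev space.

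\section{Conclusion}

The truncated eigenvectors minimize a weighted objective on $V_N$, so they nearly minimize it on $\Hs$, and Lemma \ref{lemKey} places every near-minimizer close to the true eigenfunctions. Because the weights may be chosen independently of the data, degenerate datasets need no separate convergence argument. The proof of Theorem \ref{thm2} uses the tridiagonal structure only to show that the eigenvalues are simple. It therefore applies to any other smoothing penalty for which Lemma \ref{lemBasis} holds and trigonometric polynomials are dense in the form norm.

\begin{thebibliography}{99}

\bibitem{andrews} D.~F. Andrews. Plots of high-dimensional data. \emph{Biometrics}, 28:125--136, 1972.

\bibitem{aw} K. Anstreicher and H. Wolkowicz. On Lagrangian relaxation of quadratic matrix constraints. \emph{SIAM J. Matrix Anal. Appl.}, 22:41--55, 2000.

\bibitem{bo} I. Babu\v{s}ka and J. Osborn. Eigenvalue problems. In \emph{Handbook of Numerical Analysis}, volume II, pages 641--787. North-Holland, 1991.

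\bibitem{dhs} L. Ding, C.-L. Hong, and C. Schilling. Ground and excited states from ensemble variational principles. arXiv:2401.12104, 2024.

\bibitem{fan} K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{Proc. Natl. Acad. Sci. USA}, 35:652--655, 1949.

\bibitem{gok} E.~K.~U. Gross, L.~N. Oliveira, and W. Kohn. Rayleigh--Ritz variational principle for ensembles of fractionally occupied states. \emph{Phys. Rev. A}, 37:2805--2808, 1988.

\bibitem{ince} E.~L. Ince. A proof of the impossibility of the coexistence of two Mathieu functions. \emph{Proc. Cambridge Philos. Soc.}, 21:117--120, 1922.

\bibitem{jn} J. Janas and S. Naboko. Multithreshold spectral phase transitions for a class of Jacobi matrices. \emph{Oper. Theory Adv. Appl.}, 124:267--285, 2001.

\bibitem{pv} E.~N. Petropoulou and L. Vel\'azquez. Self-adjointness of unbounded tridiagonal operators and spectra of their finite truncations. arXiv:1402.1334, 2014.

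\bibitem{rs} M. Rimerman and N. Strawn. Numerical approximation of Andrews plots with optimal spatial-spectral smoothing. arXiv:2304.13239, 2023.

\bibitem{strawn} N. Strawn. Filament plots for data visualization. arXiv:2107.10869, 2021.

\bibitem{volkmer} H. Volkmer. Error estimates for Rayleigh--Ritz approximations of eigenvalues and eigenfunctions of the Mathieu and spheroidal wave equation. \emph{Constr. Approx.}, 20:39--54, 2004.

\end{thebibliography}

\end{document}
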